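# How far a linearly convergent Jarratt-type method can be accelerated: exact exponents for equations and systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, George and Argyros proved linear error bounds for two Jarratt-type methods, both quoted as having order six. We show that the first method, as stated there, converges linearly with ratio exactly $1/3$ near every simple zero of a $C^1$ operator. For starting points near the zero, we then find the smallest worst-case error obtainable from all the function values and derivatives computed in $n$ steps. For bounded holomorphic operators on a ball of a Banach space it is $3^{-n^2+O(n)}$. The only exception is an equation that is scalar along the line through the starting point and the zero, for which it is $3^{-2n^2+O(n)}$. An explicit formula with one linear solve attains the first rate.

**Key words:** Jarratt-type method, Banach space, convergence acceleration, lower bound.

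## 1. Introduction

Let $x_*$ be a simple solution of
$$F(x)=0,$$
where $F:\Omega\subset\mathcal B_1\to\mathcal B_2$ acts between Banach spaces and is continuously Fréchet differentiable in a neighbourhood of $x_*$. Argyros, George and Argyros [1] gave convergence balls for the methods
$$
\begin{aligned}
y_n&=x_n-\tfrac12F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=y_n+(F'(x_n)-3F'(z_n))^{-1}(F(x_n)+2F(z_n))
\end{aligned}\tag{1}
$$
and (see [3])
$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac12(3F'(y_n)-F'(x_n))^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-2(3F'(y_n)-F'(x_n))^{-1}F(z_n).
\end{aligned}\tag{2}
$$
Both are quoted as methods of order six. However, the bound proved for (1) is
$$\|x_{n+1}-x_*\|\le\psi_3(\|x_n-x_*\|)\,\|x_n-x_*\|,$$
with $\psi_3(0)=1/3$ at best.

No extra smoothness improves this constant. For example, if $F(x)=x$, then (1) gives $y_n=x_n/2$, $z_n=x_n/3$ and
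$$x_{n+1}=\tfrac12x_n-\tfrac56x_n=-\tfrac13x_n .$$
The cause is the term $F(z_n)$. If it is replaced by $F(u_n)$, where $u_n=y_n+(F'(x_n)-3F'(z_n))^{-1}F(x_n)$ is Jarratt's point [6], then (1) becomes identical to (2). So (1) is presumably a misprint. It is nevertheless the method analysed in [1], and it spends as many evaluations per step as (2).

We ask how much of the lost accuracy those evaluations still contain. We allow any deterministic rule that processes the data of $n$ steps without new evaluations. Its error is the worst case over the operators near $F$ that give the same data. For $x_0\ne x_*$ close enough to $x_*$, we prove the following.

- The error ratio of (1) always tends to $1/3$. On real spaces, in the class with $\nu$-Hölder derivative, the optimal error is of order $3^{-(1+\nu)n}$ (Theorem 1).
- In the bounded holomorphic class, the optimal error is $3^{-2n^2+O(n)}$ if the equation is scalar along the line through $x_0$ and $x_*$. In every other case it is $3^{-n^2+O(n)}$ (Theorem 3).
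- In that class, an explicit formula has error $O(3^{-n^2})$ in every dimension (Theorem 4).

The exponents come from Theorem 2, which treats linearly convergent holomorphic multipoint methods whose iteration and stage maps have nonzero, nonresonant scalar derivatives at $x_*$. The nodes of each stage lie on an analytic curve, and only the curve carrying the most data contributes to the exponent. We do not determine the $O(n)$ terms, which depend on the problem, and we do not enlarge the radii of [1].

Acceleration from the iterates alone is classical [9, 10, 11], and so are negative results about it [4, 13]. For a sequence with ratio $q$, Richardson extrapolation gives the error bound $|q|^{n^2/2+O(n)}$ in the analytic case [2, 11]. Theorem 4 doubles this exponent by using the stored derivatives, and Theorem 3 shows exactly when more is possible.

Our error measure is the radius of information of [12]. In one variable, the corresponding extremal problem is solved by Blaschke products [8], so the new part concerns systems. A gap between one and several variables is also known for the order of iterations with memory [14]. The recent lower bound of [5] allows derivative information, but it is a nonlocal result in a dimension that grows with the number of steps.

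Section 2 contains the results and proofs, and Section 3 two examples.

## 2. Exact rates

Method (1) is only translated when $F$ is replaced by $F'(x_*)^{-1}F(x_*+\cdot)$. So we take $\mathcal B_1=\mathcal B_2=\mathcal B\neq\{0\}$, $x_*=0$ and $F'(0)=I$. Open and closed balls are written $C(x,a)$ and $\bar C(x,a)$, and $D=C(0,R)\subset\Omega$. We write (1) as $z_n=Z(x_n)$, $x_{n+1}=\Phi(x_n)$. The letter $c$ denotes constants greater than $1$ that do not depend on $n$.

We always assume (a1) below. Conditions (a2) and (a3) are alternatives.

**(a1)** $F$ is continuously differentiable on $D$, and $\|F'(x)-I\|\le\frac14$ on $\bar C(0,\rho)$, where $0<\rho\le R/2$.

**(a2)** $\mathcal B$ is real and $F'$ is $\nu$-Hölder on $D$, $0<\nu\le1$. A map $g:D\to\mathcal B$ is *admissible* if $\sup\|g\|$, $\sup\|g'\|$ and the $\nu$-Hölder constant of $g'$ are at most $\varepsilon$.

**(a3)** $\mathcal B$ is complex, and $F$ is holomorphic with $\|F\|\le M$ on $D$. A map $g:D\to\mathcal B$ is *admissible* if it is holomorphic and $\sup\|g\|\le\varepsilon$.

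Fix $\varepsilon>0$ so small that, for admissible $g$, the operator $G=F+g$ satisfies $\|G'-I\|\le\frac12$ on $\bar C(0,\rho)$ and $\|G(0)\|\le\rho/2$. Then $x\mapsto x-G(x)$ is a contraction of this ball. Hence $G$ has exactly one zero $x_G$ there, and
$$\tfrac23\|G(x)\|\le\|x-x_G\|\le2\|G(x)\|,\qquad x\in\bar C(0,\rho).\tag{3}$$

The *record* of $n$ steps consists of the nodes $x_k,z_k$ with $k<n$, together with the values of $F$ and $F'$ at them. Started from the same $x_0$, the operator $F+g$ gives the same record exactly when $g$ and $g'$ vanish at these nodes. Set
$$E_n=\sup\{\|x_{F+g}\|:\ g\text{ is admissible and }F+g\text{ has the same record as }F\}.$$
On these operators, every rule that uses only the record has worst-case error at least $E_n/2$. Returning the zero of any one of them gives error at most $2E_n$. So $E_n$ is the optimal error up to a factor $2$. By (3),
$$\tfrac23\sup\|g(0)\|\le E_n\le2\sup\|g(0)\|,\tag{4}$$
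with the suprema taken over the same $g$.

**Theorem 1.** *Assume (a1), and let $x_0\ne0$ be small enough. Then method (1) is well defined, no node is $0$, and*
$$x_n\to0,\qquad x_{n+1}=-\tfrac13x_n+o(\|x_n\|).$$
*If (a2) also holds, then*
$$c^{-1}3^{-(1+\nu)n}\le E_n\le c\,3^{-(1+\nu)n},\qquad\big\|\tfrac14(3x_n+x_{n-1})\big\|\le c\,3^{-(1+\nu)n}.$$

**Proof.** For small $x$, let $\omega=\sup_{\|y\|\le\|x\|}\|F'(y)-I\|$. Then $F(x)$ and $F'(x)^{-1}F(x)$ both equal $x+O(\omega\|x\|)$. Hence $Z(x)=x/3+O(\omega\|x\|)$, and
$$3F'(Z(x))-F'(x)=2I+O(\omega),\qquad F(x)+2F(Z(x))=\tfrac53x+O(\omega\|x\|).$$
Thus $\Phi(x)=-x/3+O(\omega\|x\|)$, which proves the first assertion.

Under (a2), the vectors $v_n=(-3)^nx_n$ satisfy $\|v_{n+1}-v_n\|\le c\|x_n\|^\nu\|v_n\|$. Since $\sum\|x_n\|^\nu<\infty$, they converge to some $v\ne0$. Both $3x_n+x_{n-1}$ and the values $g(0)$ in (4) are $O(\|x_{n-1}\|^{1+\nu})$, the latter by Taylor's formula at $x_{n-1}$. This gives the upper bounds.

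By Baire's theorem, $\mathcal B^*$ is not a countable union of proper closed subspaces. So some $\ell\in\mathcal B^*$ is nonzero at $v$ and at every node. There is then $a\in(0,1)$ with $|\ell(x_k)|,|\ell(z_k)|\ge a3^{-k}$ for all $k$. Take a smooth function $b$ supported in $(-1,1)$ with $b(0)=1$, and put
$$h=a3^{-n},\qquad g(x)=\sigma h^{1+\nu}\,b(\ell(x)/h)\,v .$$
For a small $\sigma>0$ independent of $n$, this map is admissible and vanishes near all recorded nodes. Now apply (4). $\square$

In the holomorphic case we treat a general method with $s$ stages, under the following conditions.

**(b1)** The maps $\Phi$ and $Z_1=\mathrm{id},Z_2,\dots,Z_s$ are holomorphic near $0$ and fix $0$. Moreover, $\Phi'(0)=qI$ with $0<|q|<1$, and $Z_j'(0)=\lambda_jI$ with $\lambda_j\ne0$ and $\lambda_i/\lambda_j\notin q^{\mathbb Z}$ for $i\neq j$.

**(b2)** Step $k$ evaluates the derivatives of $F$ of orders $0,\dots,m_j-1$ at the node $p_{jk}=Z_j(x_k)$, for $j=1,\dots,s$, where $m_j\ge1$. Each node, and also $x_{k+1}=\Phi(x_k)$, is computed from $x_k$ and the values obtained before it.

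The record and $E_n$ are defined as before. In (4), $g$ now vanishes to order at least $m_j$ at $p_{jk}$ for $k<n$. Under (a3), method (1) satisfies these conditions with
$$s=2,\qquad q=-\tfrac13,\qquad\lambda_2=\tfrac13,\qquad m_1=m_2=2.$$

The first lemma is Koenigs' linearization [7]. Its proof carries over to $\mathcal B$ because $\Phi'(0)$ is scalar.

**Lemma 1.** *Assume (a3) and (b1). There is $\rho_0>0$ such that, for $0<\|x_0\|<\rho_0$, no node is $0$ and there is a curve $X$, holomorphic on $|t|\le8$, with*
$$X(0)=0,\quad v:=X'(0)\ne0,\quad X(qt)=\Phi(X(t)),\quad X(q^k)=x_k,\quad\|Z_j(X(t))\|\le\rho/3 .$$
*For method (1), $\rho$ and $\rho_0$ can be chosen to depend only on $R$ and $M$.*

**Proof.** Choose $A$ and $r$ such that $\|\Phi(x)-qx\|\le A\|x\|^2$ on $C(0,r)$ and $|q|+Ar\le|q|^{2/3}$. On this ball, the iterates of $\Phi$ satisfy
$$\|q^{-k-1}\Phi^{k+1}(x)-q^{-k}\Phi^k(x)\|\le A|q|^{k/3-1}\|x\|^2 .$$
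So $\Psi=\lim q^{-k}\Phi^k$ is holomorphic, $\Psi(x)=x+O(\|x\|^2)$, and $\Psi\circ\Phi=q\Psi$. The maps $\Psi$ and $Z_j$ are invertible near $0$. For small $x_0$, the curve $X(t)=\Psi^{-1}(t\Psi(x_0))$ has the stated properties. For method (1), Cauchy's estimates control all these constants and radii in terms of $R$ and $M$. $\square$

Let $\Gamma_j$ be the germ at $0$ of the curve traced by $Z_j(X(t))$. These germs are smooth and tangent to $v$. Define
$$\mu=\max_i\sum_{j:\ \Gamma_j=\Gamma_i}m_j .\tag{5}$$

As in Theorem 1, choose $\ell\in\mathcal B^*$ with $\ell(v)=1$ and $t_{jk}:=\ell(p_{jk})\ne0$ for all $j,k$. Since $t_{jk}=\lambda_jq^k(1+o(1))$, we have
$$c^{-1}|q|^k\le|t_{jk}|\le c|q|^k\qquad\text{for all }j,k.\tag{6}$$
Parametrize $\Gamma_j$ by $Y_j(t)\in D$, $|t|\le\delta$, with $\ell(Y_j(t))=t$. Then $\Gamma_i=\Gamma_j$ means $Y_i=Y_j$.

Choose $\ell'\in\mathcal B^*$ such that the functions $\eta_j=\ell'\circ Y_j$ are different for different germs. Decrease $\delta$ so that $\eta_i-\eta_j$ has no zero in $0<|t|\le\delta$ when $\Gamma_i\ne\Gamma_j$. Finally, choose $k_0$ such that the numbers $t_{jk}$ with $k\ge k_0$ lie in $|t|\le\delta/4$, satisfy $p_{jk}=Y_j(t_{jk})$, and are pairwise distinct. The last property follows from $\lambda_i/\lambda_j\notin q^{\mathbb Z}$.

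We shall use a standard interpolation estimate. Let $f$ be scalar or vector valued and holomorphic on a disc $|t|\le r$, with $\|f\|\le M_f$. Let $\mathcal If$ be its Hermite interpolation polynomial at points $\tau_1,\dots,\tau_N$ of $|t|\le r/4$, repetitions allowed. Then
$$f(t)-\mathcal If(t)=\frac1{2\pi i}\int_{|\zeta|=r}\prod_{k=1}^N\frac{t-\tau_k}{\zeta-\tau_k}\,\frac{f(\zeta)}{\zeta-t}\,d\zeta .$$
For $|t|\le r/2$, each quotient in the product has modulus at most $1$. For $|t|>r/2$, apply the maximum principle to $t^{-N}\mathcal If(t)$. This gives
$$\|f(0)-\mathcal If(0)\|\le M_f\prod_{k=1}^N\frac{4|\tau_k|}{3r},\qquad\|\mathcal If(t)\|\le3M_f\max\Big\{1,\frac{2|t|}r\Big\}^N.\tag{7}$$

The next lemma is the main step. It shows that vanishing at the nodes of several different curves costs no more, up to $c^n$, than vanishing at the nodes of one.

**Lemma 2.** *Let $S$ be a nonempty set of stages with pairwise different germs, and let $V\subset\mathcal B$ be bounded. For each $n\ge1$ there is a scalar polynomial $\Pi$ in $\ell(x)$ and $\ell'(x)$ such that*
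$$\Pi(0)=1,\qquad\Pi(p_{jk})=0\quad(j\in S,\ k<n),\qquad\sup_V|\Pi|\le c^n|q|^{-n^2/2}.$$

**Proof.** For $j\in S$ put
$$\Delta_j=\prod_{i\in S\setminus\{j\}}(\eta_j-\eta_i),\qquad\pi_j(t)=\prod_{k_0\le k<n}\Big(1-\frac t{t_{jk}}\Big).$$
Let $K$ be the largest order of vanishing of the $\Delta_j$ at $0$. It does not depend on $n$. Let $T_j$ be the Taylor polynomial of degree $K$ of $1/\pi_j$ at $0$.

By (6), $|\pi_j|\le c^n|q|^{-n^2/2}$ on $|t|\le\delta$. The $i$th Taylor coefficient of $1/\pi_j$ has modulus at most $(\sum_k|t_{jk}|^{-1})^i\le(c|q|^{-n})^i$. Therefore $|T_j|\le c^n$ on the same disc.

Since $\pi_jT_j=1+O(t^{K+1})$, the function $a_j=(\pi_jT_j-1)/\Delta_j$ is holomorphic on $|t|\le\delta$ and vanishes at $0$. The maximum principle gives $|a_j|\le c^n|q|^{-n^2/2}$. Define
$$f(t,y)=1+\sum_{j\in S}a_j(t)\prod_{i\in S\setminus\{j\}}(y-\eta_i(t)).$$
Then $f(0,0)=1$ and $f(t,\eta_j(t))=\pi_j(t)T_j(t)$. In particular, $f(\ell(p_{jk}),\ell'(p_{jk}))=0$ for $j\in S$ and $k_0\le k<n$.

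The function $f$ is a polynomial in $y$ of degree less than $s$, with coefficients bounded by $c^n|q|^{-n^2/2}$ on $|t|\le\delta$. Replace each coefficient by its interpolation polynomial at $0$ and at the points $t_{jk}$ with $j\in S$, $k_0\le k<n$. The resulting polynomial $\tilde f$ keeps the values just found. There are at most $sn+1$ interpolation points, so (7) bounds $\tilde f$ by $c^n|q|^{-n^2/2}$ on any fixed bounded set. Now take
$$\Pi(x)=\tilde f(\ell(x),\ell'(x))\prod_{j\in S,\ k<k_0}\Big(1-\frac{\ell(x)}{t_{jk}}\Big).\qquad\square$$

**Theorem 2.** *Assume (a3), (b1), (b2) and $0<\|x_0\|<\rho_0$. With $\mu$ given by (5),*
$$c^{-n}|q|^{\mu n^2/2}\le E_n\le c^n|q|^{\mu n^2/2},\qquad n\ge1.$$
*The constant $c$ may depend on the method, $F$, $x_0$ and $\varepsilon$. The lower bound is realized by polynomial perturbations.*

**Proof.** Let $\Gamma_i$ attain the maximum in (5), and let $g$ be as in (4). For every $j$ with $\Gamma_j=\Gamma_i$, the function $g\circ Y_i$ vanishes to order at least $m_j$ at $t_{jk}$, $k_0\le k<n$. These points are distinct. So the corresponding Hermite interpolation polynomial is zero, and (6), (7) give $\|g(0)\|\le c^n|q|^{\mu n^2/2}$.

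For the lower bound, make one list for each distinct germ. It contains each stage $j$ on that germ $m_j$ times, so its length is at most $\mu$. For $1\le i\le\mu$, let $S_i$ consist of the $i$th entries of those lists that have one. The stages in $S_i$ have pairwise different germs, so Lemma 2 with $V=D$ gives a polynomial $\Pi_i$.

The product $\Pi=\Pi_1\cdots\Pi_\mu$ equals $1$ at $0$ and is bounded by $c^n|q|^{-\mu n^2/2}$ on $D$. It vanishes to order at least $m_j$ at $p_{jk}$ for $k<n$. Apply (4) with
$$g=\frac{\varepsilon\,\Pi}{\sup_D|\Pi|}\,\frac v{\|v\|}.\qquad\square$$

For method (1), $\mu=4$ if $\Gamma_1=\Gamma_2$, and $\mu=2$ otherwise. Call the pair $(F,x_0)$ *scalar* if $F(tx_0)\in\mathbb Cx_0$ whenever $tx_0\in D$.

**Theorem 3.** *Assume (a3) and $0<\|x_0\|<\rho_0$. For method (1),*
$$E_n=\begin{cases}3^{-2n^2+O(n)}&\text{if }(F,x_0)\text{ is scalar},\\[2pt] 3^{-n^2+O(n)}&\text{otherwise}.\end{cases}$$

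**Proof.** We must show that $\Gamma_1=\Gamma_2$ exactly when the pair is scalar.

Suppose it is scalar, and put $L=\mathbb Cx_0$. For $x\in L\cap D$, the operator $F'(x)$ maps $L$ into $L$. Since $\dim L=1$, the inverses occurring in (1) do so too. Thus all nodes lie in $L$. By the identity theorem, $X$ and $Z\circ X$ take their values in $L$, and $\Gamma_1=\Gamma_2$.

Conversely, suppose $Y_1=Y_2=:Y$. This germ is invariant under both $Z$ and $\Phi$. Put
$$Qx=x-\ell(x)v,\qquad W(t)=QY(t),\qquad U(t)=QF(tv).$$
Both $W$ and $U$ are $O(t^2)$. Assume they are not both identically zero. Then, for some $m\ge2$,
$$W(t)\equiv t^mw,\qquad U(t)\equiv t^mu,\qquad(w,u)\ne(0,0),$$
where $\equiv$ denotes equality up to $O(t^{m+1})$.

Let $p=\alpha tv+O(t^2)$ and $h=\beta tv+O(t^2)$ be holomorphic curves with $Qp=O(t^m)$. Expand $F$ and $F'$ about $\ell(p)v$, and write $h=\ell(h)v+Qh$. Since $QF'(tv)v=U'(t)$, we obtain
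$$QF(p)\equiv Qp+\alpha^mt^mu,\qquad QF'(p)h\equiv(I+O(t))Qh+m\alpha^{m-1}\beta\,t^mu.\tag{8}$$

Take $x=Y(t)$, $h=F'(x)^{-1}F(x)$ and $z=Z(x)$. Applying (8) to $F'(x)h=F(x)$, with $\alpha=\beta=1$, gives
$$Qh\equiv(w-(m-1)u)t^m,\qquad Qz\equiv\tfrac13\big(w+2(m-1)u\big)t^m.\tag{9}$$

Next let $d=(3F'(z)-F'(x))^{-1}(F(x)+2F(z))=\frac56tv+O(t^2)$, and put $\theta=3^{1-m}$. Applying (8) to the equation defining $d$ gives
$$(2I+O(t))Qd+\tfrac56m(3\theta-1)t^mu\equiv\tfrac13\big(5w+(4m-1+2\theta)u\big)t^m .$$
Since $\Phi(x)=x-\frac12h-d$, it follows that
$$Q\Phi(x)\equiv-\tfrac1{12}\big(4w+(7m+4-(15m-4)\theta)u\big)t^m.\tag{10}$$

On the other hand, invariance of the germ gives
$$Qz=W(\ell(z))\equiv\tfrac13\theta\,t^mw,\qquad Q\Phi(x)=W(\ell(\Phi(x)))\equiv\tfrac13(-1)^m\theta\,t^mw .$$
Comparison with (9) and (10) yields
$$
\begin{aligned}
(1-\theta)\,w+2(m-1)\,u&=0,\\
4(1+(-1)^m\theta)\,w+\big(7m+4-(15m-4)\theta\big)\,u&=0 .
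\end{aligned}
$$
With $N=3^{m-1}$, the determinant of this system multiplied by $N^2$ is the integer
$$(N-1)\big((7m+4)N-15m+4\big)-8(m-1)N\big(N+(-1)^m\big).$$
It is congruent to $2$ modulo $3$, so it is not zero. Hence $w=u=0$, a contradiction.

Thus $W$ and $U$ vanish identically. By the identity theorem, $x_0=X(1)\in\mathbb Cv$ and the pair is scalar. $\square$

The perturbation in Theorem 2 depends on $n$. A diagonal argument, of the kind used in [4, 13], gives a single equation.

**Corollary.** *Assume (a3), and let $x_0\ne0$ be small enough in terms of $R$ and $M$. Let $\mu\in\{2,4\}$ correspond to $(F,x_0)$ and method (1), and let $\delta_n=3^{-\mu n^2/2-\beta_n}$ with $\beta_n/n\to\infty$. For any sequence of rules $A_n$, there is an admissible $g$ such that $A_n$, applied to the $n$-step record of $G=F+g$, misses $x_G$ by at least $\delta_n$ for infinitely many $n$.*

**Proof.** We may decrease $\varepsilon$. For $G$ within $\varepsilon$ of $F$, the normalized operator $G'(x_G)^{-1}G(x_G+\cdot)$ is holomorphic and bounded by $4M$ on $C(0,R/2)$. By the uniformity in Lemma 1, the preceding results apply to it with the starting point $x_0-x_G\neq0$. Being scalar is preserved under uniform limits. So, for small $\varepsilon$, the number (5) for $G$ is at most $\mu$.

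Start with $G_0=F$ and $\varepsilon_0=\varepsilon/2$, and suppose $G_i,\varepsilon_i$ are given. By the proof of Theorem 2 and (3), for all large $n$ there is a polynomial $g_i$ with $\sup_D\|g_i\|\le\varepsilon_i$ that preserves the $n$-step record of $G_i$ and moves its zero by at least $4\delta_n$. Fix such an $n=n_i$, larger than all earlier choices. Then $A_{n_i}$ errs by at least $2\delta_{n_i}$ on $G_i$ or on $G_i+g_i$. Call that operator $G_{i+1}$, and set $\varepsilon_{i+1}=\min\{\varepsilon_i/2,\delta_{n_i}/4\}$.

The uniform limit $G$ is within $\varepsilon$ of $F$ and has the same $n_i$-step record as $G_{i+1}$. By (3), their zeros differ by at most $4\varepsilon_{i+1}\le\delta_{n_i}$. $\square$

In particular, no processing of the record of (1) guarantees an $R$-order greater than one.

**Remark.**

1. If $F$ is the complexification of a real operator and $x_0$ is real, then $v$ is real and $\ell,\ell'$ can be chosen real. The lower bounds for method (1) then hold with real perturbations.

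2. The smallness of $x_0$ is inessential in Theorem 3. Suppose the nodes stay in $D\setminus\{0\}$ and converge to $0$. Apply the theorem from a later iterate $x_k$, and multiply $\Pi$ by one squared affine factor for each earlier node. The same estimates follow, and $(F,x_k)$ decides which case occurs.

3. The rigidity in Theorem 3 depends on the method. If two damped Newton steps are counted as one step with two stages, then $\Gamma_1=\Gamma_2$ for every $F$.

4. Suppose that in Theorem 2 all $m_j=2$ and $Z_j(x)=x-(1-\lambda_j)F'(x)^{-1}F(x)$. In dimension one, $\mu=2s$. In contrast, if $b=\frac12F''(0)(v,v)\notin\mathbb Cv$, then $\mu\le4$ however large $s$ is. Indeed, with $a=\frac12X''(0)$, the coefficient of $t^2$ in $QY_j(t)$ is $\lambda_j^{-1}Q(a-b)+\lambda_j^{-2}Qb$. Since $Qb\ne0$, at most two stages share this coefficient.

5. Knowing only the iterates of $\Phi$ is the case $s=m_1=1$ of Theorem 2, applied to $F=(\mathrm{id}-\Phi)/(1-q)$. There $\mu=1$, which is Richardson's exponent.

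It remains to find an explicit optimal rule for $\mu=2$. Hermite interpolation of $X$ is not available, because the record does not contain $X'(q^k)$. Instead we interpolate $F$ along a known curve through the iterates.

Assume $m_1\ge2$. Let $L_0,\dots,L_{n-1}$ be the Lagrange basis polynomials for the points $1,q,\dots,q^{n-1}$, and put
$$P(t)=\sum_{k<n}L_k(t)\,x_k,\qquad J=\sum_{k<n}L_k(0)F'(x_k).$$
Let $H$ be the polynomial of degree less than $2n$ with
$$H(q^k)=F(x_k),\qquad H'(q^k)=F'(x_k)P'(q^k),\qquad k<n.$$
Define
$$\hat x_n=P(0)-J^{-1}H(0).\tag{11}$$
This is a Newton step from Richardson's value $\xi=P(0)$, in which $F(\xi)$ and $F'(\xi)$ are replaced by extrapolated values. It uses only the record and does not depend on our normalization of $F$.

Put $\gamma=|q|^{n(n-1)/2}$. Applying (7) with $r=8$ to $X$ and to $F'\circ X-I$ gives
$$\|\xi\|\le\tfrac13\rho\,6^{-n}\gamma,\qquad\|J-I\|\le\tfrac14\,6^{-n}\gamma\le\tfrac1{24},\qquad\|P(t)\|\le\rho\quad(|t|\le4).$$
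So $F\circ P$ is holomorphic and bounded by $5\rho/4$ on $|t|\le4$. Its Hermite interpolation polynomial at the doubled points $q^k$ is $H$. Thus (7) with $r=4$ gives
$$\|F(\xi)-H(0)\|\le\tfrac54\rho\,9^{-n}\gamma^2 .$$
The map $x-F(x)$ vanishes to second order at $0$ and is bounded by $\rho/4$ on $\bar C(0,\rho)$. By Schwarz's lemma, $\|\xi-F(\xi)\|\le\|\xi\|^2/(4\rho)$. Finally,
$$J\hat x_n=(J-I)\xi+(\xi-F(\xi))+(F(\xi)-H(0)),$$
so that
$$\|\hat x_n\|\le\tfrac{24}{23}\big(\tfrac19\,36^{-n}+\tfrac54\,9^{-n}\big)\rho\gamma^2 .$$
On every admissible perturbation with the same record, the error of $\hat x_n$ is at most $\|\hat x_n\|+E_n$. We have proved the following.

**Theorem 4.** *Under the assumptions of Theorem 2 with $m_1\ge2$, formula (11) is well defined for all $n\ge1$, and*
$$\|\hat x_n-x_*\|\le2\rho\,9^{-n}|q|^{n(n-1)} .$$
*If $\mu=2$, its worst-case error is optimal up to a factor $c^n$. For method (1) the bound is $2\rho\,3^{-n^2-n}$, and (11) is optimal in this sense whenever $(F,x_0)$ is not scalar.*

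## 3. Examples

**Example 1.** Let $F(x,y)=(x,\ y+x^2)$ on $\mathbb C^2$. For method (1),
$$Z(x,y)=\big(\tfrac13x,\ \tfrac13y+\tfrac23x^2\big),\qquad\Phi(x,y)=\big(-\tfrac13x,\ -\tfrac13y-\tfrac79x^2\big).$$
Suppose the starting point is small and has a nonzero first coordinate. For a suitable constant $a$, the two curves are the tangent parabolas
$$\Gamma_1:\ y=ax-\tfrac74x^2,\qquad\Gamma_2:\ y=ax+\tfrac34x^2 .$$
They are different, so $E_n=3^{-n^2+O(n)}$. Discarding all the evaluations at the points $z_k$ would change only the $O(n)$ term.

**Example 2.** The test problem of [1] is
$$F(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big)^T,\qquad x_*=0 .$$
For $x_0=(a,b,d)^T\neq0$, the coefficients of $t^2$ and $t^3$ in $F(tx_0)$ are $\frac12(a^2,(e-1)b^2,0)^T$ and $\frac16(a^3,0,0)^T$. Both are multiples of $x_0$ only if $x_0$ lies on a coordinate axis. Conversely, each axis gives a scalar pair. Thus, for small $x_0\ne0$,
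$$E_n=3^{-2n^2+O(n)}\ \text{ on the three axes},\qquad E_n=3^{-n^2+O(n)}\ \text{ elsewhere}.$$

For a starting point off the axes, the iterates of (1) reach accuracy $3^{-N}$ after $(1+o(1))N$ steps. Richardson extrapolation guarantees it after $(1+o(1))\sqrt{2N}$ steps, and formula (11) after $(1+o(1))\sqrt N$ steps. In the worst-case sense of Section 2, no rule improves on the last count. Method (2), with the same number of evaluations per step, needs $O(\log N)$ steps.

## References

[1] Argyros I. K., George S., Argyros C. *A ball comparison between extended modified Jarratt methods under the same set of conditions for solving equations and systems of equations.* Probl. Anal. Issues Anal., 2022, vol. 11(29), no. 1, pp. 32–44.

[2] Bauer F. L., Rutishauser H., Stiefel E. *New aspects in numerical quadrature.* Proc. Sympos. Appl. Math., 1963, vol. 15, pp. 199–218.

[3] Cordero A., Hueso J. L., Martínez E., Torregrosa J. R. *A modified Newton–Jarratt's composition.* Numer. Algorithms, 2010, vol. 55, pp. 87–99.

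[4] Delahaye J.-P., Germain-Bonne B. *Résultats négatifs en accélération de la convergence.* Numer. Math., 1980, vol. 35, pp. 443–457.

[5] Jang U., Ryu E. K. *Higher-order derivatives do not accelerate the computation of fixed points.* arXiv:2607.05947, 2026.

[6] Jarratt P. *Some fourth order multipoint iterative methods for solving equations.* Math. Comp., 1966, vol. 20, pp. 434–437.

[7] Koenigs G. *Recherches sur les intégrales de certaines équations fonctionnelles.* Ann. Sci. École Norm. Sup. (3), 1884, vol. 1, suppl., pp. 3–41.

[8] Osipenko K. Yu. *Optimal interpolation of analytic functions.* Math. Notes, 1972, vol. 12, pp. 712–719.

[9] Overholt K. J. *Extended Aitken acceleration.* BIT, 1965, vol. 5, pp. 122–132.

[10] Saad Y. *Acceleration methods for fixed-point iterations.* Acta Numerica, 2025, vol. 34, pp. 805–890.

[11] Sidi A. *Practical Extrapolation Methods.* Cambridge University Press, 2003.

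[12] Traub J. F., Woźniakowski H. *A General Theory of Optimal Algorithms.* Academic Press, 1980.

[13] Trojan G. M. *Lower bounds and fast algorithms for sequence acceleration.* J. ACM, 1984, vol. 31, pp. 329–335.

[14] Woźniakowski H. *Maximal stationary iterative methods for the solution of operator equations.* SIAM J. Numer. Anal., 1974, vol. 11, pp. 934–949.
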